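# Feedback-Based Optimization of Distribution Grids Without Impedance Data: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how wrong the network model of a feedback-based primal-dual controller may be. For a general nonlinear grid, step sizes that give global exponential tracking exist if and only if the closed loop cannot have two equilibria. For resources with scalar setpoints, the controller enforces every feasible set of limits, up to a violation proportional to its dual regularization, if and only if each nonzero minor of the true Jacobian has the sign of the corresponding minor of the model. The violation bound does not depend on the size of the model error. On a radial feeder these signs are fixed by the topology. This holds for the linearized power flow, and for the exact AC equations of lossless or resistive feeders up to voltage collapse. A model with arbitrary line impedances therefore enforces the limits and, as the regularization vanishes, attains the globally maximal export at the substation. Bounds on the true network are needed only to choose the step sizes. One loop through four or more buses that avoids the substation destroys this property, even under arbitrarily small impedance uncertainty.

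## I. Introduction

This paper is concerned with the *model* that a real-time controller of distributed energy resources (DERs) has to carry. Feedback-based methods [1], [2] run a primal-dual iteration in closed loop with the grid. Measurements replace the power-flow equations in the dual step, so the loads need not be metered. The primal step, however, still uses a constant sensitivity matrix $\hat H$, computed from line data that are often unreliable. Experiments show that very crude matrices can work, and [3] poses the analysis of this robustness as an open question. Three issues arise:

*q1)* For which model errors can the closed loop be made globally stable?

*q2)* If the engineering limits can be met on the physical grid, does the controller meet them? A wrong model might drive the DERs into saturation at an infeasible point.

*q3)* Which features of the network must be known?

We answer the first two questions with necessary and sufficient conditions. For a radial feeder on which one kind of power is controlled, the answer to the third is the topology.

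The analysis in [1] treats model mismatch as an additive error. It bounds the distance to a saddle point of the *model*, and the bound grows with the mismatch. The closest robustness result is that of Colombino, Simpson-Porco and Bernstein [4], who give sufficient matrix inequalities for strong monotonicity of a penalized problem. Monotonicity also underlies [5]. Section V gives a radial feeder that is covered by our results and has no certificate of the type in [4]. Hard output constraints are treated in [6] using the exact Jacobian. Other controllers learn the model online, with persistent excitation [7] or assuming feasibility for every candidate model [8]. Purely local controllers need no model, but can fail on feasible problems [9].

Several of our tools have classical origins. Determinant signs govern unconstrained linear integral control [10]. Graded gains for matrices go back to Fisher and Fuller [11]; we prove a global, nonlinear and constrained version, using the Gale–Nikaido theorem [12], [13]. Sign conditions on minors characterize uniqueness of equilibria in circuits and reaction networks [14], [15]. Our violation bound is in the spirit of Hoffman's [16]. Path expansions of network minors are standard [17], [18].

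The contributions are as follows.

*i)* For any smooth grid model, including multi-phase ones, we show that multiple equilibria are the only obstruction to global tracking (Theorem 1).

*ii)* We give an exact sign criterion for enforcing the limits. The resulting violation bound involves only the controller's own model and the marginal costs (Theorem 2).

*iii)* Under the same criterion, any one measured output can be maximized globally, however large the model error (Corollary 1).

*iv)* We show that radial feeders satisfy the criterion for all impedances, and we characterize the graphs that do so for voltage measurements (Theorem 3).

## II. Preliminaries and System Model

*Notation.* $H_{SD}$ is the submatrix of $H$ with rows $S$ and columns $D$, and $\|H\|_{\max}$ is the largest modulus of an entry. A *P-matrix* is a square matrix whose principal minors are all positive. The $i$th unit vector is $\mathbf e_i$. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}0=0$.

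### A. DER Model

DER $j\in\{1,\dots,n\}$ has a setpoint $x_j$ in a nonempty compact convex set $\mathcal X_j\subset\mathbb R^{d_j}$. Its cost $f_j$ is lower semicontinuous, finite and $\mu$-strongly convex on $\mathcal X_j$, and $+\infty$ outside. Here $\mu>0$ includes any primal regularization. Since smoothness is not required, an aggregation with the bi-level cost of [1] counts as one DER. Put $f=\sum_jf_j$ and $\mathcal X=\prod_j\mathcal X_j$.

The *response* to a price $\pi$ is
$$\xi(\pi):=\arg\min_x\{f(x)+\pi^{\mathsf T}x\}=\nabla f^*(-\pi),$$
where $f^*$ is the convex conjugate. It is $1/\mu$-Lipschitz and acts blockwise.

The DERs are *scalar* if all $d_j=1$. In that case, a point $x^\circ$ has *marginal costs at most $K$* if each $f_j$ has a subgradient of modulus at most $K$ at $x_j^\circ$. This holds everywhere on $\mathcal X$ if each $f_j$ is $K$-Lipschitz on $\mathcal X_j$.

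### B. Network Model

The measured outputs are $y=h(x)\in\mathbb R^m$. The unknown map $h$ includes the effect of the loads. The limits form a product $\mathcal Y=\prod_i\mathcal Y_i$ of nonempty closed intervals, possibly unbounded.

Uncertainty is described by a compact set of matrices $\mathcal H$, not necessarily convex. An instance $(f,h,\mathcal Y)$ is *admissible* if $f$ is as above, $h$ is $C^1$ near a compact convex set $\mathcal K\supseteq\mathcal X$, and $\nabla h(x)\in\mathcal H$ on $\mathcal K$.

For the structural results, the network is a connected simple graph $\mathcal G$ on the buses $\{0,\dots,N\}$. Bus $0$ is the substation and has fixed voltage. Each DER is scalar and sits at a bus other than $0$. We use two models.

**(M1) Linearized model.** Each line $e$ has a weight $\ell_e>0$. Let $\Lambda(\ell)$ be the Laplacian with conductances $1/\ell_e$, with row and column $0$ deleted. Bus injections $u$ change the squared voltage magnitudes by $\Lambda(\ell)^{-1}u$.

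On a tree this is the LinDistFlow model [19], with $\ell_e$ twice the reactance if the DERs control reactive power, and twice the resistance if they control active power. The outputs are squared voltages. On a tree they may also include the flow of the controlled power on any line and its total export at the substation. The sensitivity matrix is denoted by $H(\ell)$. In particular, $H(\mathbf 1)$ depends only on the topology.

**(M2) Exact AC model.** The graph is a tree, and all line impedances have the same angle $\varphi$. The loads are arbitrary constant complex powers, and DER $j$ injects $x_je^{\mathrm j\varphi}$. Thus $\varphi=\pi/2$ is reactive power control on a lossless feeder, and $\varphi=0$ is active power control on a resistive or DC feeder.

The outputs are squared voltages. If bus $0$ has a single line, they may include the component of the export along $e^{\mathrm j\varphi}$. A power-flow solution is *regular* if it is joined to the flat no-load solution by a path of solutions with nonzero voltages, angle differences below $\pi/2$ across lines, and nonsingular power-flow Jacobian.

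## III. Feedback-Based Dynamic Optimization

### A. Target Problem

At time $k$, the operator would like to solve the generally nonconvex problem
$$\min_x\ f^{(k)}(x)\quad\text{subject to}\quad h^{(k)}(x)\in\mathcal Y. \tag{1}$$
A moving substation setpoint can be absorbed in $h^{(k)}$. We drop the superscript when discussing one instance.

**Assumption 1.** The instances are admissible with a common set $\mathcal K$, and $x^{(0)}\in\mathcal K$. For all $k$, all $x\in\mathcal K$ and all $\pi$,
$$\|h^{(k+1)}(x)-h^{(k)}(x)\|_\infty\le\sigma,\qquad \|\xi^{(k+1)}(\pi)-\xi^{(k)}(\pi)\|_2\le\sigma .$$
The measurements satisfy $\|\hat y^{(k)}-h^{(k)}(x^{(k)})\|_\infty\le e$. □

### B. Real-Time Algorithm

Fix a model $\hat H\ne0$, a dual regularization $r>0$, step sizes $\alpha_i>0$ and a number $\rho\in[0,1)$. Let $\Pi_i(t):=t-\operatorname{proj}_{\alpha_i\mathcal Y_i}(t)$. At each time $k$:

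**[S1]** The operator measures $\hat y^{(k)}$, then computes and broadcasts
$$\lambda_i^{(k+1)}=\Pi_i\Big(\lambda_i^{(k)}+\alpha_i\big(\hat y_i^{(k)}-r\lambda_i^{(k)}\big)\Big). \tag{2}$$

**[S2]** With $\pi=\hat H^{\mathsf T}\lambda^{(k+1)}$, the DERs move to a point $x^{(k+1)}\in\mathcal K$ such that
$$\|x^{(k+1)}-\xi^{(k)}(\pi)\|_2\le\rho\,\|x^{(k)}-\xi^{(k)}(\pi)\|_2. \tag{3}$$

Two remarks relate these steps to existing controllers.

1) For a one-sided limit, (2) is the projected dual step of [1], except that the step size may depend on $i$. Listing an output twice gives separate multipliers for its upper and lower limits. Repeated rows do not affect the sign conditions below.

2) Condition (3) covers the exact response used in [3], a proximal step and, for smooth costs, a small projected-gradient step as in [1]. All of these are local to each DER.

An *equilibrium* of an instance is a fixed point $z=(x,\lambda)$ of the noise-free iteration. Equivalently,
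$$x=\xi(\hat H^{\mathsf T}\lambda),\qquad r\lambda=h(x)-\operatorname{proj}_{\mathcal Y}h(x). \tag{4}$$
Equilibria do not depend on the step sizes. The violation of the physical limits is
$$\operatorname{viol}(x):=\|h(x)-\operatorname{proj}_{\mathcal Y}h(x)\|_1 .$$

## IV. Performance Analysis

All proofs are in the Appendix. We begin with stability. Let $\mathcal W$ be the set of symmetric block-diagonal matrices $W$, with block sizes $d_j$, such that $0\preceq W\preceq I/\mu$.

**Theorem 1.** For given $\hat H$, $\mathcal H$, $\mu$, $r$ and $\rho$, the following are equivalent.

(a) No admissible instance has more than one equilibrium.

(b) $rI+HW\hat H^{\mathsf T}$ is a P-matrix for all $H\in\mathcal H$ and $W\in\mathcal W$.

(c) Every admissible instance has exactly one equilibrium, and there is $\theta_0>0$ with the following property. If $\alpha_i=\theta^i$ with $0<\theta\le\theta_0$, then there are $c<\infty$ and $\kappa<1$ such that, whenever Assumption 1 holds,
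$$\|z^{(k)}-z^{(k,\star)}\|_2\le c\,\kappa^k\|z^{(0)}-z^{(0,\star)}\|_2+c\,(\sigma+e). \tag{5}$$
Here $z^{(k,\star)}$ is the equilibrium of instance $k$. □

The constants are uniform over admissible instances, and the outputs may be numbered in any order. The model error does not appear as an additive term in (5).

We next ask whether the equilibrium respects the limits. Call $\hat H$

- *sign-compatible* with $\mathcal H$ if $\det H_{SD}\det\hat H_{SD}\ge0$ for all $H\in\mathcal H$ and all $S,D$ of equal size;
- *sign-exact* for $\mathcal H$ if, in addition, this product is positive whenever $\det H_{SD}\neq0$.

Define
$$\chi(\hat H):=\max\Big\{\sum_{i,j}|(B^{-1})_{ij}|:\ B\text{ a nonsingular square submatrix of }\hat H\Big\},$$
and abbreviate it to $\chi$. Let $\Delta$ be the largest Euclidean norm of a row of $H-\hat H$ over $H\in\mathcal H$.

**Theorem 2.** Suppose that the DERs are scalar.

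(i) If $\hat H$ is sign-compatible with $\mathcal H$, the conditions of Theorem 1 hold for all $r,\mu>0$.

(ii) Let $\hat H$ be sign-exact for $\mathcal H$. Consider an admissible instance that has a feasible point with marginal costs at most $K$. For every $r>0$, its equilibrium satisfies
$$\operatorname{viol}(x^\star)\le r\chi K. \tag{6}$$
Moreover, $f(x^\star)\le f^{\rm opt}+(\chi K\Delta)^2/(2\mu)$, where $f^{\rm opt}$ is the global minimum of (1).

(iii) If $\hat H$ is not sign-exact for $\mathcal H$, there is a strictly feasible admissible instance, with linear $h$ and quadratic costs, in which one infeasible setpoint belongs to an equilibrium for every $r>0$. □

The bound (6) needs no Slater condition, and it does not involve the true sensitivities. If the limits are tightened by $r\chi K$ and the hypothesis of (ii) still holds, the equilibrium meets the original limits exactly. In the situation of (iii), no choice of regularization or step sizes helps.

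For a general cost, the loss of optimality in (ii) is quadratic in the model error. When the objective is a measured output, there is no loss.

**Corollary 1.** Let the DERs be scalar, let $\hat H$ be sign-exact for $\mathcal H$, and consider a feasible admissible instance with $\mathcal Y_1=\mathbb R$ and each $f_j$ $K$-Lipschitz on $\mathcal X_j$. Run the algorithm with the costs $f_j(x_j)-\tau\hat H_{1j}x_j$, where $\tau>\chi K$. Then
$$h_1(x^\star)\ge\max\{h_1(x):x\in\mathcal X,\ h(x)\in\mathcal Y\},\qquad \operatorname{viol}(x^\star)\le r\chi\big(K+\tau\|\hat H\|_{\max}\big).$$
In particular, every cluster point of $x^\star$ as $r\to0$ is a global maximizer. □

It remains to decide when the signs can be known.

**Theorem 3.**

(i) In model (M1) on a tree, the sign ($+$, $-$ or $0$) of each minor of $H(\ell)$ is independent of $\ell$, for every placement of DERs, voltage sensors and flow sensors.

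(ii) In model (M2), the minors of $\nabla h$ at every regular solution have these same signs.

(iii) Consider model (M1) on a general graph, with voltage outputs. If $\mathcal G-0$ has no cycle of length at least four, the signs are again independent of $\ell$. Otherwise, there is a placement of two sensors and two DERs, and a weight vector $\ell^0$, such that $\det H(\ell)$ takes both signs in every neighborhood of $\ell^0$. □

In the last case, *no* fixed matrix is sign-exact for a neighborhood of $\ell^0$, so Theorem 2(iii) applies to every model. For trees, combining the three theorems gives the main conclusion.

**Corollary 2.** Consider a radial feeder in model (M1) or (M2). Let the true impedances range over any compact set of nonzero values, and in (M2) let the operating points range over a compact set of regular solutions. Take $\hat H=H(\hat\ell)$ with arbitrary positive weights, for example $\hat\ell=\mathbf 1$. Then:

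- for every $r>0$ and all sufficiently small $\theta$, the tracking bound (5) holds;
- every instance that has a feasible point with marginal costs at most $K$ obeys (6);
- if the export is measured, a uniform payment $\tau>\chi K$ per unit of injection maximizes it in the sense of Corollary 1. □

The payment is uniform because the export row of $\hat H$ consists of ones. For active power in (M1), maximizing the export minimizes the total curtailment. For a resistive feeder in (M2), it solves the AC optimal power flow problem of minimizing the import, losses included, over the solution branch described by $h$.

Feeders with mixed $R/X$ ratios are covered exactly only at the level of (M1). For their AC equations we have the following weaker statement. Its hypotheses involve the linearization error at the *true* weights $\ell$, and not the error in $\hat\ell$.

**Corollary 3.** Let $\mathcal G$ be a tree, let $\hat H=H(\hat\ell)$, and let $h$ be any $C^1$ output map.

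(i) If $\|H-H(\ell)\|_{\max}<1/\chi(H(\ell))$ for all $H\in\mathcal H$, the conditions of Theorem 1 hold for all $r,\mu>0$.

(ii) Suppose that $\|h(x)-H(\ell)x-b\|_\infty\le\varepsilon$ on $\mathcal X$ for some vector $b$. If a point with marginal costs at most $K$ meets the limits with margin $2\varepsilon$, then every equilibrium satisfies (6). □

The AC Jacobian at no load equals $H(\ell)$. Hence (i) holds for arbitrary $R/X$ ratios below a loading level that does not depend on $\hat\ell$, $r$ or the costs.

## V. Analytical Examples

### A. A Feeder With Two Lines

Consider the path $0$–$1$–$2$, with a sensor and a DER at each of buses $1$ and $2$. The topological model is
$$\hat H=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad\chi=5 .$$
The violation is therefore at most $5rK$, whatever the true impedances.

An all-ones model, as tested in [3], is sign-compatible with every nonnegative Jacobian, so it can always be stabilized. It is not sign-exact here. An overvoltage at bus $1$ and an equal undervoltage at bus $2$ produce opposite multipliers, and the DERs see a zero price.

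Now let the active and reactive powers at bus $2$ be two separate controls. The determinant of their sensitivity matrix is proportional to $R_1X_2-R_2X_1$. By Theorem 2(iii), a fixed model for such joint control must know which line has the larger $R/X$ ratio. Thus Corollary 2 cannot extend to joint control with unknown ratios.

### B. A Common Step Size Can Fail

**Proposition 1.** There are a radial feeder in model (M1), a model $H(\hat\ell)$, quadratic costs and $r>0$ such that, with exact responses, the equilibrium is unstable for every common step size $\alpha_1=\dots=\alpha_m>0$. The associated penalized operator of [4] is not strongly monotone in any diagonal metric. □

By Corollary 2, graded step sizes stabilize this example globally.

## VI. Concluding Remarks

For a primal-dual controller with a fixed sensitivity matrix, the signs of the minors decide whether feasible limits are enforced. The same signs guarantee that the loop can be stabilized, and on a radial feeder they can be read from the topology.

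The criteria are exact, but the constants are not optimized. The smallest step size in our proof is exponentially small in the number of monitored outputs, and $\chi$ can be large. The impossibility statements concern this class of controllers, and do not apply to controllers that learn. Theorems 1 and 2 cover multi-phase networks, but Theorem 3 concerns single-phase equivalents. Better step sizes on trees, and the sign structure of multi-phase feeders, are left open.

## Appendix

### A. Proof of Theorem 1

In this subsection $\|\cdot\|$ is the maximum norm. For an admissible instance, put
$$X(\lambda):=\xi(\hat H^{\mathsf T}\lambda),\qquad F(\lambda):=r\lambda-h(X(\lambda)).$$

We use the following form of the Gale–Nikaido theorem [12], [13]. *If $G:\mathbb R^m\to\mathbb R^m$ is $C^1$ and its Jacobian is everywhere a P-matrix, then for any $a\neq b$ there is $i$ with $(a_i-b_i)(G_i(a)-G_i(b))>0$.*

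**Lemma 1.** Under (b), there is $\eta>0$ such that, for every admissible instance and all $\lambda\ne\lambda'$, some index $i$ satisfies
$$\operatorname{sgn}(\lambda_i-\lambda_i')\big(F_i(\lambda)-F_i(\lambda')\big)\ge\eta\|\lambda-\lambda'\|. \tag{7}$$

*Proof.* The matrices in (b) form a compact subset of the open set of P-matrices. Choose $\eta$ so that they remain P-matrices after subtracting any $E$ with $\|E\|_{\max}\le\eta$.

Let $d=\lambda-\lambda'$, choose $l$ with $|d_l|=\|d\|$, and put $E=\eta\operatorname{sgn}(d_l)\operatorname{sgn}(d)\mathbf e_l^{\mathsf T}$. Then $Ed=\eta\|d\|\operatorname{sgn}(d)$.

Mollify each block of $\xi$. The result takes values in $\mathcal X$, and its Jacobian is $-W$ with $W\in\mathcal W$. Let $\tilde F$ be the corresponding version of $F$. The map $a\mapsto\tilde F(a)-Ea$ has Jacobian $rI+HW\hat H^{\mathsf T}-E$, which is a P-matrix. The cited theorem gives (7) for $\tilde F$. Finally, let the mollification radius tend to zero along a sequence on which $i$ is constant. ∎

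**(b) implies (c).** Decrease $\eta$ so that $\eta\le1-\rho$. Let $L\ge1$ be a Lipschitz constant for $h$, $X$ and $F$, uniform over admissible instances, with the Euclidean norm on setpoints. Put
$$C=L^2/\eta,\qquad\theta_0=\eta/(36C^2).$$
In particular, $\alpha_iC\le1$.

Call coordinate $i$ *balanced* at $\lambda$ if $\lambda_i=\Pi_i(\lambda_i-\alpha_iF_i(\lambda))$. This means that $-F_i(\lambda)\in\mathcal Y_i$ and that $\lambda_i$ lies in the normal cone of $\mathcal Y_i$ at this point. Equilibria correspond to vectors $\lambda$ with all coordinates balanced. If $i$ is balanced at $\lambda$ for $F$ and at $\lambda'$ for $F'$, monotonicity of the normal cone gives
$$(\lambda_i-\lambda_i')\big(F_i(\lambda)-F_i'(\lambda')\big)\le0. \tag{8}$$

*Step 1: partial equilibria.* We claim that for $0\le i\le m$ there is a unique vector $\psi_i(\lambda)$ that is balanced in coordinates $1,\dots,i$ and agrees with $\lambda$ in the others. Moreover, if $F'$ belongs to an admissible instance with the same limits and $\sup\|F-F'\|\le\beta$, then
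$$\|\psi_i(\lambda)-\psi_i'(\lambda')\|\le\frac1\eta\Big(\beta+L\max_{j>i}|\lambda_j-\lambda'_j|\Big). \tag{9}$$

To prove (9), let $a$ and $b$ be any two such vectors. Let $b'$ agree with $b$ in the first $i$ coordinates and with $a$ in the others. If $a\neq b'$, Lemma 1 gives $j\le i$ with
$$\eta\|a-b'\|\le\operatorname{sgn}(a_j-b_j)\big(F_j(a)-F_j(b')\big)\le\beta+L\|b-b'\|,$$
where the last step uses (8). Since $\|a-b\|=\max\{\|a-b'\|,\|b-b'\|\}$, this proves (9) and uniqueness.

Existence follows by induction from $\psi_0(\lambda)=\lambda$. Write $\lambda[t]$ for $\lambda$ with coordinate $i$ replaced by $t$, and set
$$G_i(t):=F_i\big(\psi_{i-1}(\lambda[t])\big),\qquad T_i(t):=\Pi_i\big(t-\alpha_iG_i(t)\big).$$
By (9), $G_i$ is $C$-Lipschitz. Apply Lemma 1 to $\psi_{i-1}(\lambda[t])$ and $\psi_{i-1}(\lambda[t'])$ with $t\ne t'$. The index cannot be smaller than $i$, by (8). It cannot be larger, because those coordinates agree. Hence the difference quotients of $G_i$ lie in $[\eta,C]$.

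Since $\Pi_i$ is nondecreasing and 1-Lipschitz, $T_i$ is nondecreasing and $(1-\alpha_i\eta)$-Lipschitz. Its fixed point $t_i$ gives $\psi_i(\lambda)=\psi_{i-1}(\lambda[t_i])$. The case $i=m$ gives the unique equilibrium.

*Step 2: one iteration.* For the state and instance at time $k$, define
$$\delta_0=\|x-X(\lambda)\|_2,\qquad\delta_i=|\lambda_i-t_i|\quad(1\le i\le m).$$
By (9), $\|\psi_i(\lambda)-\psi_{i-1}(\lambda)\|\le(L/\eta)\delta_i$. Therefore
$$|r\lambda_i-\hat y_i-G_i(\lambda_i)|\le e+L\delta_0+L\|\lambda-\psi_{i-1}(\lambda)\|\le e+C\sum_{j=0}^{i-1}\delta_j .$$

Let a superscript $+$ denote time $k+1$. For $i\ge1$, put
$$a_i=|T_i(\lambda_i)-\lambda_i|,\qquad b_i=|\lambda_i^+-T_i(\lambda_i)|.$$
Also put $a_0=(1-\rho)\delta_0$ and $b_0=0$. The point $T_i(\lambda_i)$ lies between $\lambda_i$ and $t_i$, so $|T_i(\lambda_i)-t_i|=\delta_i-a_i$. For $0\le i\le m$ we have
$$a_i\ge\eta\theta^i\delta_i,\qquad b_i\le\theta^i\Big(e+C\sum_{j<i}\delta_j\Big). \tag{10}$$

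Consecutive maps $F$ differ by at most $(1+L)\sigma$, and $|\lambda_j^+-\lambda_j|\le a_j+b_j$. Using (9) for $i\ge1$ and (3) for $i=0$, we obtain
$$\delta_i^+\le\delta_i-a_i+b_i+C\sum_{j>i}(a_j+b_j)+2C\sigma. \tag{11}$$

*Step 3: a Lyapunov function.* Let
$$B=1+2C,\qquad q=B\theta\le\frac{\eta}{12C},\qquad V=\sum_{i=0}^mB^i\delta_i .$$
Since $C\sum_{i<j}B^i\le B^j/2$, summing (11) gives
$$V^+\le V-\frac12\sum_iB^ia_i+\frac32\sum_iB^ib_i+B^{m+1}\sigma .$$
By (10), $b_0=0$ and $q\le1/2$,
$$\sum_iB^ia_i\ge\eta\sum_iq^i\delta_i,\qquad\sum_iB^ib_i\le e+2Cq\sum_jq^j\delta_j .$$
Now $3Cq\le\eta/4$ and $\sum_iq^i\delta_i\ge\theta^mV$. Hence
$$V^+\le\big(1-\eta\theta^m/4\big)V+\tfrac32e+B^{m+1}\sigma. \tag{12}$$

Finally, $V$ is equivalent to $\|z-z^\star\|_2$, uniformly over instances. In one direction,
$$\|\lambda-\lambda^\star\|\le C\sum_{i\ge1}\delta_i,\qquad\|x-x^\star\|_2\le\delta_0+L\|\lambda-\lambda^\star\|.$$
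In the other, (9) and $\psi_i(\lambda^\star)=\lambda^\star$ give $\delta_i\le(1+C)\|\lambda-\lambda^\star\|$ for $i\ge1$, while $\delta_0\le\|x-x^\star\|_2+L\|\lambda-\lambda^\star\|$. Iterating (12) proves (5).

**(c) implies (a).** This is immediate.

**(a) implies (b).** Suppose that a principal minor of $rI+HW\hat H^{\mathsf T}$, on an index set $S$, is nonpositive. It is positive when $W=0$. After scaling $W$ by a factor in $(0,1]$, we may assume that it vanishes. Take $d\neq0$, supported on $S$, with $(rd+HW\hat H^{\mathsf T}d)_S=0$.

Let $h(x)=Hx$. Let $\mathcal Y_i=\{0\}$ for $i\in S$, and $\mathcal Y_i=\mathbb R$ otherwise. Let $\mathcal X_j$ be the unit ball in the range of the block $W_j$, with $f_j(x_j)=\frac12x_j^{\mathsf T}W_j^\dagger x_j$, where $\dagger$ denotes the pseudoinverse. This instance is admissible, and $\xi(\pi)=-W\pi$ for small $\pi$. Thus $(-tW\hat H^{\mathsf T}d,\ td)$ satisfies (4) for all small $t$, contradicting (a). ∎

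### B. Proof of Theorem 2

**Part (i).** For $W=\operatorname{diag}(w)\succeq0$, the Cauchy–Binet formula gives
$$\det(rI+HW\hat H^{\mathsf T})_{SS}=\sum_{S'\subseteq S}r^{|S|-|S'|}\sum_{|D|=|S'|}\det H_{S'D}\,\det\hat H_{S'D}\prod_{j\in D}w_j .$$
All terms are nonnegative, and the term with $S'=\emptyset$ is positive.

**Part (ii).** The main step is the following lemma.

**Lemma 2.** Let $g$ be $C^1$ near $\mathcal X$, and let $\hat H$ be sign-exact for $\{\nabla g(x):x\in\mathcal X\}$. Let $x=\xi(\hat H^{\mathsf T}\nu)$, and let $x^\circ\in\mathcal X$ have marginal costs at most $K$. If
$$\nu_i\big(g_i(x)-g_i(x^\circ)\big)>0\quad\text{whenever }\nu_i\ne0, \tag{13}$$
then $\|\nu\|_1\le\chi K$.

*Proof.* Let $s=\operatorname{sgn}(x^\circ-x)$. Since $-(\hat H^{\mathsf T}\nu)_j\in\partial f_j(x_j)$, monotonicity of $\partial f_j$ gives
$$s_j(\hat H^{\mathsf T}\nu)_j\ge-K .$$

Suppose that $\|\nu\|_1>\chi K$. Choose $\gamma$ with $K/\|\nu\|_1<\gamma<1/\chi$, and put
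$$\tilde H=\hat H+\gamma\operatorname{sgn}(\nu)s^{\mathsf T}.$$
If $B$ is a nonsingular submatrix of $\hat H$ and $\|E\|_{\max}<1/\chi$, then $B^{-1}E$ has induced 1-norm less than one. Such a perturbation therefore preserves the sign of $\det B$. By sign-exactness, $\tilde H$ is sign-compatible with the Jacobians of $g$.

Let $\pi=\tilde H^{\mathsf T}\nu$. Whenever $s_j\ne0$, we have $s_j\pi_j\ge-K+\gamma\|\nu\|_1>0$, so $w_j:=(x_j^\circ-x_j)/\pi_j$ is positive. Give such a DER the auxiliary cost $(t-x_j^\circ)^2/(2w_j)$ on $\mathcal X_j$, and fix the other DERs at $x_j^\circ$. The auxiliary response maps the price $0$ to $x^\circ$ and the price $\pi$ to $x$.

By part (i), Lemma 1 applies to this instance with output map $g$, model $\tilde H$ and any regularization $r'>0$. For the pair $\nu,0$, it gives an index $i$ with $\nu_i\ne0$ and
$$\operatorname{sgn}(\nu_i)\big(g_i(x)-g_i(x^\circ)\big)<r'|\nu_i| .$$
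For small $r'$, this contradicts (13). ∎

By (4), $\lambda_i^\star>0$ means that $h_i(x^\star)$ lies strictly above $\mathcal Y_i$, and $\lambda_i^\star<0$ means that it lies strictly below. Hence (13) holds with $g=h$, $\nu=\lambda^\star$ and any feasible $x^\circ$. Lemma 2 gives
$$\operatorname{viol}(x^\star)=r\|\lambda^\star\|_1\le r\chi K .$$

For the cost, let $x^{\rm opt}$ solve (1) and put $d=x^{\rm opt}-x^\star$. Then $h(x^{\rm opt})-h(x^\star)=\bar Hd$, with $\bar H$ in the convex hull of $\mathcal H$. By (13), $\lambda^{\star\mathsf T}\bar Hd\le0$. Since $x^\star$ minimizes the strongly convex function $f(x)+\lambda^{\star\mathsf T}\hat Hx$,
$$f(x^\star)-f^{\rm opt}\le\lambda^{\star\mathsf T}(\hat H-\bar H)d-\frac\mu2\|d\|_2^2\le\frac{\Delta^2\|\lambda^\star\|_1^2}{2\mu}.$$

**Part (iii).** Choose $H\in\mathcal H$ and $S,D$ with $\det H_{SD}\ne0$ and $\det H_{SD}\det\hat H_{SD}\le0$. There are matrices $B_l\to\hat H_{SD}$ with $\det(H_{SD}B_l^{\mathsf T})<0$. A real matrix with negative determinant has a negative eigenvalue. Hence there are unit vectors $\nu^l$ and numbers $\beta_l>0$ such that
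$$u^l:=-B_l^{\mathsf T}\nu^l\quad\text{satisfies}\quad H_{SD}u^l=\beta_l\nu^l .$$

Pass to a subsequence on which $\operatorname{sgn}\nu^l$ and $\operatorname{sgn}u^l$ are constant and $\nu^l\to\nu\neq0$. Let $u$ be any one of the remaining $u^l$, and extend $u$ and $\nu$ by zeros. Then
$$\nu_i(Hu)_i>0\ \text{ whenever }\nu_i\ne0,\qquad u_j(\hat H^{\mathsf T}\nu)_j\le0\ \text{ for all }j. \tag{14}$$

Take $h(x)=Hx$. Let $\mathcal X_j$ be the segment between $0$ and $u_j$, with $f_j(x_j)=\frac\mu2(x_j-u_j)^2$. Use $(Hu)_i-t\nu_i$ as an upper limit if $\nu_i>0$ and as a lower limit if $\nu_i<0$, and impose no other limits. For small $t>0$, the point $0$ is strictly feasible.

By (14), the response to any positive multiple of $\hat H^{\mathsf T}\nu$ is $u$. Thus $(u,t\nu/r)$ satisfies (4) for every $r>0$, and $\operatorname{viol}(u)=t\|\nu\|_1>0$. ∎

### C. Proof of Theorem 3

**Part (i).** It suffices to show that, for every placement, $\dim\ker H(\ell)$ is independent of $\ell$. Indeed, a square submatrix is the matrix of another placement. Its determinant then vanishes for all $\ell$ or for none, and the set of positive weights is connected.

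The kernel is the solution space of the homogeneous network equations with every sensor reading zero. Consider the same equations on a subtree, leaving free the voltage $v$ at its top bus and the flow $Q$ leaving through that bus. Let $\mathcal R\subseteq\mathbb R^2$ be the space of attainable pairs $(v,Q)$. We claim that $\mathcal R$ has one of five *types*:
$$\{0\},\qquad\text{the $v$-axis},\qquad\text{the $Q$-axis},\qquad\text{a line }Q=sv\text{ with }s<0,\qquad\mathbb R^2 .$$
We also claim that the type and the dimension of the solution space do not depend on $\ell$.

A bare bus gives the $v$-axis and dimension one. A bus with one DER gives $\mathbb R^2$ and dimension two. Every feeder is built from these by three operations.

1. *Adding a line above the top bus.* This maps $(v,Q)$ to $(v-\ell_eQ,Q)$ and preserves the dimension. The $Q$-axis becomes a line of negative slope, and all other types are preserved.

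2. *Imposing $v=0$ or $Q=0$.* This represents a sensor or the fixed substation voltage, and intersects $\mathcal R$ with an axis. The dimension drops by one unless $\mathcal R$ already lies in that axis.

3. *Merging two subtrees at their top bus.* This equates the voltages and adds the flows. If both spaces contain a point with $v\ne0$, the result is $\mathbb R^2$ when either is $\mathbb R^2$, and otherwise the slopes add. In the remaining case, the result is the $Q$-axis when either space contains it, and $\{0\}$ otherwise. The dimensions add, less one unless $v$ vanishes on both spaces.

In each operation, the old types and dimensions determine the new ones. This proves (i).

The other two parts use the following lemma.

**Lemma 3.** Suppose that $\mathcal G-0$ has no cycle of length at least four. Let $J$ be an $N\times N$ P-matrix whose off-diagonal entries are negative on lines and zero elsewhere. Then the sign of each minor of $J^{-1}$ depends only on $\mathcal G$.

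*Proof.* For $S=\{s_1,\dots,s_p\}$ and $D=\{d_1,\dots,d_p\}$, the path expansion is
$$\det J\,\det(J^{-1})_{SD}=\sum_{\mathcal P}\operatorname{sgn}(\omega_{\mathcal P})\,\det J_{UU}\prod_{(a,b)\in\mathcal P}(-J_{ab}). \tag{15}$$
The sum is over systems $\mathcal P$ of vertex-disjoint directed paths from $s_l$ to $d_{\omega_{\mathcal P}(l)}$, where $\omega_{\mathcal P}$ is a permutation and paths of length zero are allowed. The set $U$ consists of the buses on no path.

To check (15), note that its left side is the coefficient of $t_1\cdots t_p$ in $\det(J+\sum_lt_l\mathbf e_{d_l}\mathbf e_{s_l}^{\mathsf T})$. Expand this determinant into cycles and delete the arcs $d_l\to s_l$. A cycle with $a$ such arcs and $b$ other arcs has sign $(-1)^{a-1}(-1)^b$, which gives the right side.

Each term of (15) is nonzero and has the sign of $\omega_{\mathcal P}$. It remains to show that all systems have the same permutation.

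Every block of $\mathcal G-0$ that has an edge is a single edge or a triangle. If a system uses two edges of a triangle, they are consecutive on one path. Replace them by the third edge, which does not change the permutation. Each block now carries at most one arc.

Delete the edges of a block. In each resulting component, count the buses of $S$ minus the buses of $D$. If the block carries an arc, the count is $1$ in the component of its tail, $-1$ in that of its head, and $0$ in the others. If it carries none, all counts are zero. Thus $S$ and $D$ determine all the arcs, and hence the permutation. ∎

**Part (ii).** Let $V_a$ be the voltage phasor at bus $a$. Put $v_a=|V_a|^2$ and $c_{ab}=\Im(V_aV_b^*)$, and let $g_{ab}$ be the modulus of the line admittance. After the usual rotation by $\varphi$, the injection $s_a$ satisfies
$$\Re(s_ae^{-\mathrm j\varphi})=\sum_{b\sim a}g_{ab}\Big(v_a-\sqrt{v_av_b-c_{ab}^2}\Big),\qquad \Im(s_ae^{-\mathrm j\varphi})=-\sum_{b\sim a}g_{ab}c_{ab}.$$
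For angle differences below $\pi/2$, the variables $(v,c)$ are local coordinates. On a tree, the second set of equations is an invertible linear system for $c$, and it does not involve $x$.

Let $J$ be the derivative of the first set with respect to $(v_1,\dots,v_N)$. The power-flow Jacobian is nonsingular exactly when $J$ is. The voltage sensitivities are entries of $J^{-1}$.

The off-diagonal entries of $J$ are negative on lines and zero elsewhere. By the Perron–Frobenius theorem, the smallest real part of an eigenvalue of $J$ is itself an eigenvalue. At no load, $J$ is half a grounded Laplacian, so this eigenvalue is positive. It varies continuously and cannot vanish along the path to a regular solution. Hence $J$ is a nonsingular M-matrix there, and in particular a P-matrix. Lemma 3 now applies to both $J$ and $\Lambda(\ell)$.

If bus $0$ has the single neighbor $1$, the export is $g_{01}\big(\sqrt{v_0v_1-c_{01}^2}-v_0\big)$. Its sensitivity row is a positive multiple of that of $v_1$, as it is in $H(\ell)$. This proves (ii).

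**Part (iii).** The first assertion is Lemma 3 with $J=\Lambda(\ell)$.

For the second, let $a,b,c,d$ be consecutive buses on a cycle of $\mathcal G-0$ of length at least four. Place sensors at $a,c$ and DERs at $b,d$. Give the lines $ab$ and $cd$ conductance $t$, and all other lines conductance one. As $t\to\infty$,
$$\Lambda^{-1}\to Z\big(Z^{\mathsf T}\Lambda(\mathbf 1)Z\big)^{-1}Z^{\mathsf T},$$
where the columns of $Z$ are the indicators of the classes of buses obtained by contracting those lines. Hence $\det H$ tends to a $2\times2$ principal minor of a positive definite matrix.

If we instead contract the line $bc$ and the rest of the cycle from $d$ to $a$, the two columns are interchanged, and the limit is negative. On a segment between weight vectors with opposite signs, $\det H(\ell)$ is a nonzero rational function without poles. It changes sign at some point $\ell^0$. ∎

### D. Proofs of the Corollaries

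*Corollary 1.* The violation bound is (6) for the modified costs. Suppose that a feasible $x^\circ$ has $h_1(x^\circ)>h_1(x^\star)$. Since $\mathcal Y_1=\mathbb R$, we have $\lambda_1^\star=0$. Put $\nu=\lambda^\star-\tau\mathbf e_1$. Then $x^\star$ is the response of the original costs to $\hat H^{\mathsf T}\nu$, and (13) holds with $g=h$. Lemma 2 gives $\tau\le\|\nu\|_1\le\chi K$, a contradiction.

*Corollary 2.* The Jacobians form a compact set, for which $\hat H$ is sign-exact by Theorem 3. Apply Theorems 1 and 2 and Corollary 1.

*Corollary 3.* By Theorem 3, the minors of $\hat H$ and $H(\ell)$ have the same signs. As in the proof of Lemma 2, the perturbation in (i) preserves the sign of every nonzero minor of $H(\ell)$. Hence $\hat H$ is sign-compatible with $\mathcal H$. For (ii), the margin implies (13) for $g(x)=H(\ell)x+b$ and $\nu=\lambda^\star$, so Lemma 2 applies. ∎

### E. Proof of Proposition 1

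Join the substation to a hub by a line of weight one in both the plant and the model. Attach leaves to the hub, with true weights $\ell_i$ and model weights $\hat\ell_i$. Each leaf has a sensor with $\mathcal Y_i=\{0\}$, and a DER with cost $x_i^2/(2w_i)$ on $[-1,1]$. Let $h(x)=Hx$, where
$$H=\mathbf 1\mathbf 1^{\mathsf T}+\operatorname{diag}(\ell),\qquad\hat H=\mathbf 1\mathbf 1^{\mathsf T}+\operatorname{diag}(\hat\ell).$$
Put $W=\operatorname{diag}(w)$ and $M=HW\hat H$. Near the equilibrium $0$, the iteration is
$$\lambda^+=\big(I-\alpha(rI+M)\big)\lambda .$$

Let $p_i=\ell_i\hat\ell_iw_i$. The matrix $M$ is a rank-two perturbation of $\operatorname{diag}(p)$, and the matrix determinant lemma gives
$$\frac{\det(sI+M)}{\prod_i(s+p_i)}=(1+g_1)(1+g_2)+g_3g_4, \tag{16}$$
where
$$g_1=\sum_i\frac{\ell_iw_i}{s+p_i},\quad g_2=\sum_i\frac{\hat\ell_iw_i}{s+p_i},\quad g_3=\sum_i\frac1{s+p_i},\quad g_4=\sum_i\frac{sw_i}{s+p_i}.$$
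For a large integer $t$, choose the leaves as follows.

| Number of leaves | $\ell_i$ | $\hat\ell_i$ | $w_i$ | $p_i$ |
|---|---|---|---|---|
| $1$ | $t^3$ | $t^{-3}$ | $t^{-3}$ | $t^{-3}$ |
| $1$ | $t^{-3}$ | $t^3$ | $t^{-3}$ | $t^{-3}$ |
| $1$ | $t$ | $t$ | $1$ | $t^2$ |
| $3t^3$ | $t^4$ | $t^4$ | $t^{-7}$ | $t$ |

As $t\to\infty$, locally uniformly on $\Re s>0$,
$$g_1,g_2\to1/s,\qquad t^{-2}g_3\to3,\qquad t^2g_4\to s .$$
Thus (16) tends to $(3s^3+s^2+2s+1)/s^2$. Since $1\cdot2<3\cdot1$, the Routh criterion shows that this cubic has two roots with positive real part. By Hurwitz's theorem, for large $t$ the matrix $M$ has an eigenvalue $-s$ with $\Re s>0$.

Take $0<r<\Re s$. Then $|1+\alpha(s-r)|>1$ for every $\alpha>0$, so the equilibrium is unstable.

The penalized operator of [4] with the same equilibrium has the matrix $A=W^{-1}+\hat HH/r$. Suppose that $PA+A^{\mathsf T}P\succ0$ for a positive diagonal $P$. Then $PW^{-1}$ is a Lyapunov matrix for $WA$, so all eigenvalues of $WA$ have positive real part. But $WA$ has the eigenvalue $1-s/r$, whose real part is negative. ∎
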